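# Creating one new example is as hard as learning to appreciate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xiao (COLT 2010) proved that if all efficiently samplable distributions can be learned to inverse-polynomial statistical distance ("learning to create"), then circuits can be PAC learned with respect to efficiently samplable distributions ("learning to appreciate"). We derive the same conclusion from a far smaller demand. It suffices to output, with inverse-polynomial probability, *one* string that lies in the support of the distribution and is not among the examples. The string need not be typical, and there is no requirement to cover any noticeable part of the distribution. Our reduction is uniform, applies to worst-case targets, and uses only random examples. It also shows that, for polynomial-size circuits, creating one new example is equivalent to learning the whole distribution. We prove a distribution-free variant, and we show that no relativizing proof can allow a negligible success probability.

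## 1 Introduction

A student of Beethoven can be examined in several ways. She can be asked to judge whether unfamiliar pieces are in his style. She can be asked to compose indefinitely, reproducing his whole range in the right proportions. Or she can be asked to hand in a single new piece that he might have written. The last examination looks much the easiest, since a small variation on a piece she already knows would pass. We show that, for general efficient sources, it is as hard as the other two.

The first examination corresponds to the PAC model of Valiant [25]. The second corresponds to the model of Kearns et al. [15], which Xiao [28] calls *learning to create* (LTC): given examples from an unknown distribution $D$, output a circuit that samples within statistical distance $\varepsilon$ of $D$. The main theorem of [28] says that an efficient LTC algorithm for the class $\mathsf{SIZE}(n^2)$ yields efficient PAC and agnostic learning with respect to efficiently samplable distributions. Its proof substitutes the learned sampler for the true distribution, so it needs $\varepsilon$ to be an arbitrarily small inverse polynomial. Xiao points out that this requirement is strong, that his results depend on it, and that no boosting method was known for LTC [28, Section 2.3].

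We call the third examination the *one new example* problem (ONE). An algorithm sees polynomially many examples from a distribution $D$ on $\{0,1\}^n$ that is sampled by a circuit of size $n^2$. To ensure that unseen strings exist, $D$ is promised to have min-entropy at least $\sqrt n$. With probability $1/\mathrm{poly}(n)$, the algorithm must output an element of the support of $D$ that it has not seen.

**Theorem 1.1** (ONE is as hard as PAC learning). *Suppose that ONE is efficiently solvable for $\mathsf{SIZE}(n^2)$. Then there is an algorithm that, given $s$, $\varepsilon$ and labelled examples from any distribution sampled by a circuit of size $s$, runs in time $\mathrm{poly}(s,1/\varepsilon)$ and, with probability at least $1-2^{-s}$, outputs a circuit whose error is within $\varepsilon$ of that of the best Boolean function. In particular, $\mathsf{SIZE}(n^2)$ is PAC learnable and agnostically learnable with respect to efficiently samplable distributions.*

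An LTC algorithm solves ONE, so this contains Xiao's theorem. The proof also supplies boosting for LTC, starting from very weak guarantees.

**Theorem 1.2** (Boosting for LTC). *For distributions $D$ sampled by $\mathsf{SIZE}(n^2)$, if one of the following tasks can be done in polynomial time, then all of them can.*

1. *Solving ONE.*
2. *Turning $m$ examples into $m+1$ strings whose joint law is within distance $1-1/\mathrm{poly}(n)$ of $D^{m+1}$, for some polynomial $m=m(n)$.*
3. *Outputting, with probability $1/\mathrm{poly}(n)$, a sampler within distance $1-1/\mathrm{poly}(n)$ of $D$.*
4. *Solving LTC.*

By [28, Theorem 1.3], a relativizing proof cannot drop samplability from the conclusion of Theorem 1.1 alone. It can be dropped from both sides together. In *distribution-free ONE*, the examples come from an arbitrary high-entropy distribution on a language decided by a small circuit, and the goal is to find a new member of the language.

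**Theorem 1.3** (Unsamplable distributions). *If distribution-free ONE is efficiently solvable for $\mathsf{SIZE}(n^2)$, then $\mathsf{SIZE}(n^2)$ is PAC learnable with respect to all input distributions.*

Our proofs relativize. Among such proofs, the success probability in Theorem 1.1 is optimal.

**Theorem 1.4** (Negligible success does not suffice). *Let $a(n)\le n$ be a polynomial-time computable integer function with $a(n)=\omega(\log n)$. There is an oracle $\mathcal O$ relative to which ONE for $\mathsf{SIZE}^{\mathcal O}(n^2)$ is solvable in polynomial time with success probability $2^{-a(n)}$, but $\mathsf{SIZE}^{\mathcal O}(n^2)$ is not efficiently PAC learnable, even under the uniform distribution.*

Like Xiao's theorem, these results concern the complete class of circuits. They are not class-by-class reductions.

### 1.1 Relation to previous work

**Complexity of LTC.** The closest earlier result is that of Xiao [28], which builds on [1, 15]. Later work derives worst-case agnostic learning [4] and worst-case LTC [10] from algorithms for time-bounded Kolmogorov complexity; see the survey [5]. Hirahara and Nanashima [9] show that *average-case* learning is possible if one-way functions do not exist. Since a solver for ONE breaks pseudorandom functions, an average-case analogue of Theorem 1.1 follows from their work. The worst-case statement does not follow this way: relative to an oracle, all circuits can be inverted while PAC learning is hard [27]. We know of no earlier derivation of worst-case PAC learning from a generator that has no coverage guarantee.

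**Generating without learning.** The goal of producing an unseen valid string comes from Kleinberg and Mullainathan [16], and ONE is a polynomial-time version with random examples. Without resource bounds, this goal is easier than generating with full breadth [14] and is incomparable with prediction [18]. Efficient generation is studied in [12, 13, 19]. The second task in Theorem 1.2 is a weak form of the sample amplification problem of Axelrod et al. [2], who showed that amplifying can take fewer examples than learning. Theorem 1.2 shows that, for circuits, neither relaxation changes what is possible in polynomial time.

**Techniques.** Our main new step is Lemma 3.2. It is inspired by Rothblum [21], who builds a public key from a pool of ciphertexts and a compact homomorphic evaluator, and by Bogdanov and Lee [3], who relate such evaluators to statistical zero knowledge. We use a Wegman–Carter style mask [26] to force an arbitrary solver for ONE to act as an evaluator of this kind.

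The remaining steps adapt known tools. These are learning by refutation [17, 23], flattening and hashing [8], and the boosting argument of Vadhan and Zheng [24] that relates pseudoentropy to logarithmic loss. Testing a predictor against its own score appears in [7].

## 2 Preliminaries

### 2.1 Notation and basic lemmas

We write $\Delta$ for statistical distance, $\mathrm{supp}(D)$ for the support of $D$, and $U_j$ for the uniform distribution on $\{0,1\}^j$. Circuit size counts inputs and outputs as well as gates. A distribution is *$s$-samplable* if it is the output of a circuit of size at most $s$ on uniform input. Shannon entropy and KL divergence are in nats, and min-entropy is in bits. Algorithms are uniform and probabilistic, and size parameters are taken to be sufficiently large.

We use three standard lemmas, proved in Appendix A.

**Lemma 2.1** (Flattening). *There is an absolute constant $c>0$ such that the following holds. Let $(\vec x,\vec y)$ consist of $k$ independent copies of $(X,Y)$, where $Y$ is a bit. For $0<\lambda\le1$,*
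$$\Pr\Big[\,\big|-\ln\Pr[\vec y\mid\vec x]-kH(Y\mid X)\big|>\lambda k\Big]\le 2e^{-c\lambda^2k}.$$

**Lemma 2.2** (Leftover hashing). *Let $Y\in\{0,1\}^k$, and suppose that $\Pr[Y=y\mid X=x]\le\lambda$ except with probability $\eta$ over $(x,y)\leftarrow(X,Y)$. If $G$ is an independent uniform $j\times k$ matrix over $\mathbb F_2$, then*
$$\Delta\big((X,G,GY),(X,G,U_j)\big)\le\eta+\tfrac12\sqrt{2^j\lambda}.$$

**Lemma 2.3** (Hybrid argument). *Let $Y,Y'$ be bits, and let $q(x)=\mathbb E[Y'\mid X=x]$. Suppose a test $T$ accepts $K$ independent copies of $(X,Y)$ with probability at least $\delta$ more than it accepts $K$ independent copies of $(X,Y')$.*

*Choose $i\in[K]$ uniformly. Fill the positions before $i$ with copies of $(X,Y)$, fill those after $i$ with copies of $(X,Y')$, and fix random coins for $T$. Define*
$$\psi(x)=T(\dots,(x,1),\dots)-T(\dots,(x,0),\dots)\in\{-1,0,1\},$$
*where the displayed example is in position $i$. With probability at least $\delta/2K$ over $\psi$, we have $\mathbb E[(Y-q(X))\psi(X)]\ge\delta/2K$.*

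### 2.2 PAC learning

The error of a hypothesis $h$ on $(X,Y)$ is $\Pr[h(X)\ne Y]$. An *agnostic learner* for a class $\mathcal F$ receives independent copies of $(X,Y)\in\{0,1\}^n\times\{0,1\}$. With probability at least $1-2^{-n}$, it outputs a circuit whose error exceeds that of the best member of $\mathcal F$ by at most $\varepsilon$. A *PAC learner* need only do so when $Y=f(X)$ for some $f\in\mathcal F$. The running time is $\mathrm{poly}(n,1/\varepsilon)$.

In learning *with respect to efficiently samplable distributions*, the learner is also given a bound $s$ such that $(X,Y)$ is $s$-samplable, and it may take time $\mathrm{poly}(s,1/\varepsilon)$. In [28] this dependence on $s$ is absorbed by padding.

### 2.3 Creating one new example

An algorithm *solves LTC* for $\mathsf{SIZE}(n^2)$ if, given $\varepsilon$ and examples from any $n^2$-samplable $D$ on $\{0,1\}^n$, it outputs with probability at least $1-\varepsilon$ a circuit sampling within distance $\varepsilon$ of $D$. Its running time is $\mathrm{poly}(n,1/\varepsilon)$.

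**Definition 2.4** (ONE). A polynomial-time algorithm $A$ *solves ONE* for $\mathsf{SIZE}(n^2)$ if there are polynomials $m=m(n)$ and $p=p(n)$ with the following property. For all large $n$ and every $n^2$-samplable $D$ on $\{0,1\}^n$ of min-entropy at least $\sqrt n$,
$$\Pr_{z_1,\dots,z_m\leftarrow D}\big[A(z_1,\dots,z_m)\in\mathrm{supp}(D)\setminus\{z_1,\dots,z_m\}\big]\ge 1/p .$$

We clock $A$ so that it runs in polynomial time on all inputs.

### 2.4 Cryptography using circuits

An *inverter* is an algorithm $I$ that, for every circuit $C$ and every $\delta>0$, runs in time $\mathrm{poly}(|C|,1/\delta)$ and satisfies
$$\Delta\big((r,C(r)),\ (I(C,\delta,C(r)),C(r))\big)\le\delta$$
for uniform $r$. Equivalently, its output is within average distance $\delta$ of a uniform preimage of $C(r)$.

A *keyed family* is a polynomial-time computable family of functions $F_{w,\kappa}:\{0,1\}^{|w|}\to\{0,1\}^{|w|}$. Here $w$ is an arbitrary string and the key $\kappa$ has length $\mathrm{poly}(|w|)$. The family is *broken* if a polynomial-time oracle algorithm, given $w$, distinguishes $F_{w,\kappa}$ with uniform $\kappa$ from a random function with advantage $1/\mathrm{poly}(|w|)$, for all long enough $w$.

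**Theorem 2.5** ([6, 8, 11]; see [20] and [28, Theorem 2.9]). *If every keyed family is broken, then an inverter exists.*

This is the construction of pseudorandom functions from distributionally one-way functions, with $w=(C,1^{\lceil1/\delta\rceil})$ as auxiliary input.

### 2.5 Solving ONE implies inverting circuits

The next lemma is the argument of Kearns et al. [15], with the input hashed first (Levin's trick) to meet the entropy promise.

**Lemma 2.6.** *If ONE is solvable for $\mathsf{SIZE}(n^2)$, then an inverter exists.*

*Proof.* Take a keyed family and let $\ell=|w|$. Let $s\ge\ell$ be a polynomial bound on the circuit size of $F_{w,\kappa}$, and set $n=s^2$.

Given an oracle $O$, the distinguisher picks a uniform $\ell\times s$ matrix $M$ over $\mathbb F_2$ and uniform $u_1,\dots,u_m\in\{0,1\}^s$. It runs $A$ on the strings $(u_i,O(Mu_i),0^{n-s-\ell})$. It rejects unless the output has the form $(u,v,0^{n-s-\ell})$ with $u\notin\{u_1,\dots,u_m\}$. In that case it accepts if $v=O(Mu)$.

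Suppose $O=F_{w,\kappa}$. For fixed $M$ and $\kappa$, the examples come from a distribution with min-entropy $s=\sqrt n$ and a sampler of size $O(s^2)\le n^2$. A string in its support is determined by its first component. Hence the distinguisher accepts with probability at least $1/p$.

Suppose $O$ is random. Until a query repeats, it behaves like an oracle that gives a fresh uniform answer to every query. With the latter oracle, $u_1,\dots,u_m,u$ are independent of $M$. So a query repeats with probability at most $(m+1)^22^{-\ell}$, and the final check passes with probability at most $2^{-\ell}$. The family is therefore broken, and Theorem 2.5 applies. ∎

## 3 Solving ONE implies agnostic learning w.r.t. efficient distributions

Running a solver for ONE on examples $(u,f(u))$ yields one more labelled point, chosen by the solver. We cannot check its label, and the point may be of a kind that is almost never drawn. The solver might even obtain it by editing a bit that $f$ ignores.

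We instead give the solver examples $(u,f(u)\oplus g(u))$, where $g$ is a hash function of our choice, and we remove the mask from its answer. We select the examples from a fixed pool, so the whole procedure is a circuit that we know and can invert. Inversion lets us find two runs that answer at the same point.

If the labels come from $f$, two successful runs must agree on the label. If the labels are random, they hide $g$, and we show that the runs almost never agree. This gives a test for structure in the labels, which we then turn into a learner.

### 3.1 Refutation

**Definition 3.1.** A *refuter* is a polynomial-time algorithm $R$ that takes $1^s$ and $L(s)=\mathrm{poly}(s)$ examples in $\{0,1\}^d\times\{0,1\}$, where $d\le s$, and satisfies the following for all large $s$.

- *Completeness.* If the examples are independent draws from an $s$-samplable distribution of the form $(X,f(X))$, then $R$ accepts with probability at least $2/3$.
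- *Soundness.* For every fixed sequence of inputs, if the labels are independent uniform bits, then $R$ accepts with probability at most $1/3$.

**Lemma 3.2** (Main lemma). *If ONE is solvable for $\mathsf{SIZE}(n^2)$, then a refuter exists.*

For a score function $\theta:\{0,1\}^d\to\mathbb R$, let $q_\theta(x)=1/(1+e^{-\theta(x)})$. The logarithmic loss of predicting $Y=1$ with probability $q_\theta(X)$ is
$$\mathcal L(\theta)=\mathbb E\big[\ln(1+e^{\theta(X)})-Y\theta(X)\big].$$
Writing $\eta(x)=\mathbb E[Y\mid X=x]$, we have
$$\mathcal L(\theta)-H(Y\mid X)=\mathbb E\,\mathrm{KL}\big(\mathrm{Ber}(\eta(X))\,\|\,\mathrm{Ber}(q_\theta(X))\big).\tag{3.1}$$

**Lemma 3.3.** *Suppose that a refuter and an inverter exist. Given $s$, $\varepsilon$ and examples from any $s$-samplable $(X,Y)$ with $Y$ a bit, one can find in time $\mathrm{poly}(s,1/\varepsilon)$, with probability at least $1-2^{-s}$, a circuit computing a score function $\theta$ with $\mathcal L(\theta)\le H(Y\mid X)+\varepsilon$.*

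We first deduce the theorems and then prove the two lemmas.

### 3.2 Proofs of Theorems 1.1 and 1.2

*Proof of Theorem 1.1.* By Lemmas 2.6, 3.2 and 3.3, we can find $\theta$ with $\mathcal L(\theta)\le H(Y\mid X)+\varepsilon^2/2$. By (3.1) and the inequalities of Pinsker and Jensen, $\mathbb E|\eta(X)-q_\theta(X)|\le\varepsilon/2$.

Output $h(x)=\mathbf 1[\theta(x)\ge0]$. The best Boolean function is $\mathbf 1[\eta(x)\ge1/2]$. Wherever $h$ differs from it, the additional error is $|2\eta(x)-1|\le2|\eta(x)-q_\theta(x)|$. The total additional error is thus at most $\varepsilon$. ∎

*Proof of Theorem 1.2.* **(4) implies (2) and (3).** Run LTC with $\varepsilon=1/4$. This gives (3). Appending one generated string to the examples gives (2) with distance at most $1/2$.

**(3) implies (1).** Let $D$ have min-entropy at least $\sqrt n$. The unseen part of its support has mass at least $1-m2^{-\sqrt n}$. A sampler within distance $1-1/p$ of $D$ hits that part with probability at least $1/p-m2^{-\sqrt n}$.

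**(2) implies (1).** For such a $D$, a draw from $D^{m+1}$ consists of distinct elements of $\mathrm{supp}(D)$ except with probability at most $(m+1)^22^{-\sqrt n}$. So the output in (2) has this property with probability $1/\mathrm{poly}(n)$. In that case one of its strings is not among the $m$ examples, and we output it.

**(1) implies (4).** Let $Z\leftarrow D$. For each $i\in[n]$, apply Lemma 3.3 to $X=(Z_1,\dots,Z_{i-1})$ and $Y=Z_i$, with $s=\lceil n^2/\varepsilon\rceil$ and error $\varepsilon^2/n$. With probability at least $1-\varepsilon$, all $n$ calls succeed. Call their outputs $\theta_1,\dots,\theta_n$.

Let $D'$ generate bits in order, using $q_{\theta_i}$ for the $i$th bit. By (3.1) and the chain rule, $\mathrm{KL}(D\|D')\le\varepsilon^2$, and so $\Delta(D,D')\le\varepsilon/\sqrt2$. Approximating each conditional probability by a dyadic rational to within $\varepsilon/4n$ gives a circuit that samples within distance $\varepsilon$ of $D$. ∎

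### 3.3 Proof of the main lemma

*Proof of Lemma 3.2.* Let $A$ solve ONE, and let $I$ be the inverter from Lemma 2.6. Set
$$N=2s^2,\qquad t=4N,\qquad n=s^4,\qquad m=m(n),\qquad p=p(n).$$
Let $W$ be the power of two in $[2m,4m)$.

**Masks.** Choose a uniform polynomial of degree less than $t$ over $\mathbb F_{2^N}$, and let $g(u)$ be the first $s$ bits of its value at $u$. The values of $g:\{0,1\}^N\to\{0,1\}^s$ at any $t$ distinct points are independent and uniform. Each $g$ has a circuit of size $O(tN^2)=O(s^6)$. This bound does not depend on $m$.

**The pool.** A *block* $(u,y)$ is made from $s$ fresh examples. The string $u\in\{0,1\}^N$ consists of their inputs followed by $N-ds\ge s^2$ fresh random bits. The string $y\in\{0,1\}^s$ consists of their labels. A *pool* $P$ is an array of blocks $(u_{i,j},y_{i,j})$, for $i\in[m]$ and $j\in[W]$.

Given $P$, we build a circuit $E_P$. Its uniform input $\omega=(\sigma,g,\rho)$ specifies a selector $\sigma\in[W]^m$, a mask $g$, and coins $\rho$ for $A$. The circuit runs $A$ with coins $\rho$ on
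$$z_i=\big(u_{i,\sigma_i},\ y_{i,\sigma_i}\oplus g(u_{i,\sigma_i}),\ 0^{n-N-s}\big),\qquad i\in[m].$$
If $A$ returns $(u,v,0^{n-N-s})$ with $u\notin\{u_{i,\sigma_i}:i\in[m]\}$, then $E_P$ outputs $(u,v\oplus g(u))$. Otherwise it outputs $(\bot,\bot)$.

For $u\in\{0,1\}^N$, let $\pi(u,y)=\Pr_\omega[E_P(\omega)=(u,y)]$ and $\pi(u)=\sum_y\pi(u,y)$. Define the *agreement* of the pool by
$$\mathrm{agr}(P)=\sum_{u:\,\pi(u)>0}\ \sum_y\frac{\pi(u,y)^2}{\pi(u)}.$$
To interpret this quantity, run $E_P$ once, and then run it again conditioned on giving the same first component. Then $\mathrm{agr}(P)$ is the probability that the two outputs are equal and are not $(\bot,\bot)$.

**Claim 3.4.** *In the completeness case, $\mathbb E_P[\mathrm{agr}(P)]\ge1/p^2$.*

**Claim 3.5.** *For all fixed strings $u_{i,j}$, if the $y_{i,j}$ are independent and uniform, then $\mathbb E[\mathrm{agr}(P)]\le2^{-s}+2^{-N}$.*

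**The refuter.** One trial proceeds as follows.

1. Form a fresh pool $P$, draw $\omega$, and compute $(u,y)=E_P(\omega)$.
2. Apply $I$, with error $1/8p^2$, to the circuit computing the first component of $E_P$ and to the value $u$. Call the result $\omega'$.
3. Declare success if $u\ne\bot$ and $E_P(\omega')=(u,y)$.

For every $P$, the success probability is within $1/8p^2$ of $\mathrm{agr}(P)$. By the claims, a trial succeeds with probability at least $7/8p^2$ in the completeness case and at most $1/4p^2$ in the soundness case. The refuter runs $\lceil100p^4\rceil$ independent trials and accepts if the fraction of successes is at least $1/2p^2$. Hoeffding's inequality gives both required bounds. It remains to prove the claims.

*Proof of Claim 3.4.* Let $\varphi(u)\in\{0,1\}^s$ be the result of applying $f$ to the $s$ inputs contained in $u$. Every block satisfies $y=\varphi(u)$.

Fix $\sigma$ and $g$. Over the choice of $P$, the $z_i$ are independent copies of
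$$\big(u,\ \varphi(u)\oplus g(u),\ 0^{n-N-s}\big).\tag{3.2}$$
This distribution has min-entropy at least $s^2=\sqrt n$ and a sampler of size $O(s^6)\le n^2$. A string in its support is determined by $u$, so a new string has a new $u$. Hence whenever $A$ succeeds, $E_P$ outputs a pair $(u,\varphi(u))$. It follows that $\alpha(P)=\sum_u\pi(u,\varphi(u))$ has expectation at least $1/p$.

By Cauchy–Schwarz and $\sum_u\pi(u)\le1$,
$$\mathrm{agr}(P)\ge\sum_{u:\,\pi(u)>0}\frac{\pi(u,\varphi(u))^2}{\pi(u)}\ge\alpha(P)^2.$$
Jensen's inequality finishes the proof. ∎

*Proof of Claim 3.5.* This argument uses nothing about the behaviour of $A$. For $a\in\{0,1\}^s$, put
$$\beta(u,a)=\sum_y\pi(u,y)(-1)^{a\cdot y}.$$
Then $\beta(u,0)=\pi(u)$ and $|\beta(u,a)|\le\pi(u)$. Parseval's identity gives
$$\mathrm{agr}(P)=2^{-s}\sum_{u:\,\pi(u)>0}\sum_a\frac{\beta(u,a)^2}{\pi(u)}\le2^{-s}+2^{-s}\sum_u\sum_{a\ne0}|\beta(u,a)|.\tag{3.3}$$

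Fix $u$ and $a\neq0$. We bound the second moment of $\beta(u,a)$ over the labels of the pool.

Since the $u_{i,j}$ are fixed, the input to $A$ is determined by $\sigma$ and the masked labels $c_i=y_{i,\sigma_i}\oplus g(u_{i,\sigma_i})$. Define $\Psi_{\sigma,\rho}(c)=(-1)^{a\cdot v}$ if $A$ returns $(u,v,0^{n-N-s})$ for some $v$ and $u\notin\{u_{i,\sigma_i}:i\in[m]\}$. Define $\Psi_{\sigma,\rho}(c)=0$ otherwise. Then
$$\beta(u,a)=\mathbb E_\omega\big[\Psi_{\sigma,\rho}(c)(-1)^{a\cdot g(u)}\big].$$
Take an independent copy $\omega'=(\sigma',g',\rho')$, with masked labels $c'$ from the same pool. Then
$$\mathbb E_P[\beta(u,a)^2]=\mathbb E_{\omega,\omega'}\Big[(-1)^{a\cdot g(u)+a\cdot g'(u)}\ \mathbb E_P\big[\Psi_{\sigma,\rho}(c)\Psi_{\sigma',\rho'}(c')\big]\Big].\tag{3.4}$$

Let $J=\{i:\sigma_i=\sigma'_i\}$. Fix $\sigma,\sigma',\rho,\rho',g'$ with $|J|<t$. We show that the average over $g$ in (3.4) is zero. This is immediate if $u=u_{i,\sigma_i}$ for some $i$, because then $\Psi_{\sigma,\rho}\equiv0$. Assume otherwise.

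For each fixed $g$, the pairs $(c_i,c'_i)$ are independent over the labels of the pool. For $i\notin J$ the pair is uniform, since it uses two different blocks. For $i\in J$ it is uniform subject to
$$c_i\oplus c_i'=g(u_{i,\sigma_i})\oplus g'(u_{i,\sigma_i}).$$
So the inner expectation in (3.4) depends on $g$ only through its values at fewer than $t$ points, all different from $u$. Conditioned on those values, $g(u)$ is uniform. Since $a\ne0$, the sign $(-1)^{a\cdot g(u)}$ has conditional mean zero, and the average vanishes.

Only the terms with $|J|\ge t$ remain, and each has absolute value at most one. Therefore
$$\mathbb E_P[\beta(u,a)^2]\le\Pr[|J|\ge t]\le\binom mtW^{-t}\le2^{-t}.$$
Thus $\mathbb E_P|\beta(u,a)|\le2^{-t/2}=2^{-2N}$. Summing over the $2^N$ values of $u$ in (3.3) proves the claim, and with it Lemma 3.2. ∎

### 3.4 From refutation to learning

*Proof of Lemma 3.3.* Ordinary boosting would run the refuter on distributions that depend on earlier hypotheses, and the sampler size could then grow polynomially in every round. We avoid this by building one family of tests whose size does not depend on the current hypothesis.

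Assume $\varepsilon\le1$. Write $H=H(Y\mid X)$ and $k=\lceil(s/\varepsilon)^3\rceil$. We will reach loss at most $H+2\varepsilon$, which suffices after halving $\varepsilon$.

**Claim 3.6.** *From $s$, $\varepsilon$ and the input length, one can efficiently construct tests $T_1,\dots,T_{2k}$, each reading $K$ examples with $k\le K\le\mathrm{poly}(k)$, such that for some $j$:*

1. *$T_j$ accepts independent copies of $(X,Y)$ with probability at least $3/5$;*
2. *for every bit $Y'$ with $H(Y'\mid X)\ge H+\varepsilon$, whether or not $(X,Y')$ is samplable, $T_j$ accepts independent copies of $(X,Y')$ with probability at most $2/5$.*

*Proof.* From $k$ examples $(\vec x,\vec y)$ and a uniform $j\times k$ matrix $G$, one can form either of
$$V_1=(\vec x,G,G\vec y),\qquad V_0=(\vec x,G,U_j).$$
The test $T_j$ makes a labelled example $(Z,b)$ by choosing a uniform bit $b$ and letting $Z$ consist of $k$ independent copies of $V_b$. It runs the refuter with parameter $s'$ on $L=L(s')$ independent such examples. The value $s'=\mathrm{poly}(k)$ is fixed below, and $K=Lk^2$.

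Take $j=\lceil k(H+\varepsilon/2)/\ln2\rceil\le2k$, and let
$$\xi=2e^{-c\varepsilon^2k/16}+e^{-\varepsilon k/8}.$$
Since $\varepsilon^2k=\Omega(k^{1/3})$, the quantity $\xi$ is negligible in $k$.

**Part 1.** Call $\vec y$ *likely* for $\vec x$ if $\Pr[\vec y\mid\vec x]\ge e^{-k(H+\varepsilon/4)}$. There are at most $e^{k(H+\varepsilon/4)}$ likely strings for each $\vec x$. Consider the event that the third component equals $G\vec y$ for some likely $\vec y$. By Lemma 2.1, it has probability at least $1-2e^{-c\varepsilon^2k/16}$ under $V_1$. Under $V_0$ it has probability at most $e^{-\varepsilon k/4}$. Hence $\Delta(V_0,V_1)\ge1-\xi$.

Consider the circuit that takes $b$ and random coins and outputs $V_b$. Guess $b$ from $V_b$ by drawing a uniform preimage. If $\mu_b$ is the law of $V_b$, the guess is wrong with probability
$$\sum_v\frac{\mu_0(v)\mu_1(v)}{\mu_0(v)+\mu_1(v)}\le\sum_v\min\{\mu_0(v),\mu_1(v)\}\le\xi .$$
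Use the inverter with error $1/20$ in place of a uniform preimage, and fix its coins optimally. We obtain a circuit of size $\mathrm{poly}(k)$ that errs with probability at most $1/10$, and so with probability at most $1/5$ for each value of $b$. Let $f(Z)$ be the majority of its $k$ guesses. Then $\Pr[f(Z)\ne b]\le e^{-k/6}$.

The distribution $(Z,f(Z))$ is $s'$-samplable for a fixed polynomial $s'$ in $k$ that depends only on the inverter. The test needs only this bound, and does not need to know $f$. By completeness, $T_j$ accepts with probability at least $2/3-Le^{-k/6}\ge3/5$.

**Part 2.** Now form $V_0,V_1$ from $(X,Y')$. By Lemma 2.1, the label vector has conditional probability at most $e^{-k(H+3\varepsilon/4)}$, except with probability $2e^{-c\varepsilon^2k/16}$. Since $2^j\le2e^{k(H+\varepsilon/2)}$, Lemma 2.2 gives $\Delta(V_0,V_1)\le\xi$. So $(Z,b)$ is within distance $k\xi$ of an example whose label is uniform and independent of its input. By soundness, $T_j$ accepts with probability at most $1/3+Lk\xi\le2/5$. ∎

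**Finding a direction of improvement.** Set $\gamma=\varepsilon/10K$. For the current score function $\theta$, define
$$\mathrm{corr}(\psi)=\mathbb E[(Y-q_\theta(X))\psi(X)].$$
Suppose that $|\theta|\le K$ everywhere and that $\mathcal L(\theta)\ge H+2\varepsilon$. Let $Y'$ be drawn from $\mathrm{Ber}(q_\theta(X))$. Since $H(Y'\mid X)=\mathbb E[\ln(1+e^{\theta(X)})-q_\theta(X)\theta(X)]$, we have
$$\mathcal L(\theta)-H(Y'\mid X)=\mathrm{corr}(-\theta).$$
There are two cases.

- If $H(Y'\mid X)<H+\varepsilon$, then $\mathrm{corr}(-\theta/K)\ge\varepsilon/K\ge\gamma$.
- Otherwise, some $T_j$ distinguishes $(X,Y)$ from $(X,Y')$ with advantage at least $1/5$. Lemma 2.3 then produces a function $\psi$ with $\mathrm{corr}(\psi)\ge1/10K\ge\gamma$, with probability at least $1/10K$.

We sample $(X,Y')$ by relabelling fresh examples. In doing so we evaluate $q_\theta$ to precision $2^{-K}$. This changes the law of $\psi$ by at most $K2^{-K}$, so the last probability remains at least $1/20K$.

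**The algorithm.** Start from $\theta\equiv0$, and repeat the following at most $\lceil3/\gamma^2\rceil$ times.

1. Form a list containing $-\theta/K$ and, for each $j\in[2k]$, $\mathrm{poly}(K)$ independent functions $\psi$ drawn from $T_j$ as in Lemma 2.3.
2. Estimate the correlation of each listed function to within $\gamma/4$, using fresh examples.
3. If all estimates are below $3\gamma/4$, output $\theta$.
4. Otherwise take a function $\psi$ whose estimate is at least $3\gamma/4$. Replace $\theta$ by $\theta+\gamma\psi$, clipped to $[-K,K]$ and rounded to a multiple of $2^{-K}$.

**Analysis.** We have $K\ge s$ and $1/\gamma\le10K^2$. So $\mathrm{poly}(K)$ draws and examples ensure that, with probability at least $1-2^{-s}$, two things hold in every round. First, all estimates are accurate. Second, if $\mathcal L(\theta)\ge H+2\varepsilon$, the list contains a function of correlation at least $\gamma$. On this event, any output in step 3 has loss below $H+2\varepsilon$.

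The function $x\mapsto\ln(1+e^x)-yx$ is $1$-Lipschitz for $y\in\{0,1\}$, and its second derivative is at most $1/4$. The function chosen in step 4 has $|\psi|\le1$ and $\mathrm{corr}(\psi)\ge\gamma/2$. Hence
$$\mathcal L(\theta+\gamma\psi)\le\mathcal L(\theta)-\gamma\,\mathrm{corr}(\psi)+\gamma^2/8\le\mathcal L(\theta)-3\gamma^2/8.$$
Clipping raises the loss by at most $e^{-K}$, and rounding by at most $2^{-K}$. Each update therefore lowers the loss by at least $\gamma^2/4$. The loss starts at $\ln2$ and is nonnegative, so the algorithm stops within the allotted rounds.

Finally, each sampled $\psi$ consists of two copies of a test with some inputs fixed to constants. It contains no copy of $\theta$. The updated circuit computes the old value $\theta(x)$ just once, including when $\psi=-\theta/K$. Its size thus grows by an additive $\mathrm{poly}(K)$ per round, and the total running time is $\mathrm{poly}(s,1/\varepsilon)$. ∎

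## 4 PAC learning unsamplable distributions

**Definition 4.1.** A polynomial-time algorithm *solves distribution-free ONE* for $\mathsf{SIZE}(n^2)$ if there are polynomials $m,p$ such that the following holds for all large $n$. Let $\Lambda\subseteq\{0,1\}^n$ be decided by a circuit of size $n^2$, and let $D$ be any distribution supported in $\Lambda$ with min-entropy at least $\sqrt n$. Given $m(n)$ independent examples from $D$, the algorithm outputs an element of $\Lambda$ that is not among them, with probability at least $1/p(n)$.

*Proof of Theorem 1.3.* The support of the distribution used in Lemma 2.6 is decided by a circuit of size $O(s^2)\le n^2$. So that proof applies unchanged and gives an inverter.

Run the refuter of Section 3.3 on examples $(X,f(X))$, where $X$ is arbitrary and $f$ has a circuit of size $s$. For each $g$, let $\Lambda$ consist of the strings (3.2) for all $u\in\{0,1\}^N$. This language is decided by a circuit of size $O(s^6)\le n^2$. The entropy promise holds because of the random bits in each block. A new member of $\Lambda$ has a new first component and the correct masked label, so Claim 3.4 still holds. Claim 3.5 is unaffected.

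The refuter therefore distinguishes true labels from uniform labels with advantage at least $1/3$, using $L=L(s)$ examples. Apply Lemma 2.3 with $q\equiv1/2$. With probability at least $1/6L$, it gives a function $\psi$ with
$$\mathbb E[(f(X)-1/2)\psi(X)]\ge1/6L.$$
The hypotheses $\mathbf 1[\psi\ge0]$ and $\mathbf 1[\psi>0]$ have average accuracy $1/2+\mathbb E[(f(X)-1/2)\psi(X)]$. Draw polynomially many candidates and select the best on fresh examples. With high probability, this gives accuracy at least $1/2+1/12L$ under every input distribution.

Schapire's theorem [22] converts any polynomial-time learner with inverse-polynomial advantage under all distributions into a polynomial-time PAC learner. This proves the theorem. ∎

## 5 Negligible success probability

In this section, an oracle gate contributes its number of input wires to the size of a circuit. The oracle will contain a solver for ONE that answers only when it is given a secret ticket.

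*Proof of Theorem 1.4.* **The oracle.** Let $\mathcal O=(\mathcal R,\mathcal G)$. For each $\ell$, the map $\mathcal R:\{0,1\}^\ell\times\{0,1\}^\ell\to\{0,1\}$ is a uniformly random function.

We define $\mathcal G$ in levels $n\ge2$. For each sequence $S$ of $n^3$ strings of length $n$, choose an independent uniform ticket $\tau_S$ of $\max\{a(n)-1,0\}$ bits. Let $C_S$ be the minimum-distance estimate from $S$ among the oracle samplers of size at most $n^2$ with $n$ outputs. On a query $(S,\tau,r,i)$, with $r\in\{0,1\}^{n^2}$, the oracle returns the $i$th bit of $C_S(r)$ if $\tau=\tau_S$, and returns $0$ otherwise.

Queries at level $n$ have length at least $n^4$. Circuits of size $n^2$ therefore reach only lower levels, and the definition is not circular.

**Solving ONE.** For a target in a finite class $\mathcal D$, the minimum-distance estimate from $O(\log|\mathcal D|)$ examples is within distance $1/10$ with probability at least $9/10$ [29]. Here $\log|\mathcal D|=O(n^2\log n)$, so $n^3$ examples suffice.

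Given $S$, the solver picks uniform $\tau$ and $r$ and outputs the $n$ answers of $\mathcal G$. For every choice of the oracle and all large $n$, it succeeds with probability at least
$$2^{1-a(n)}\cdot\tfrac9{10}\big(\tfrac9{10}-n^32^{-\sqrt n}\big)\ge2^{-a(n)}.$$

**PAC learning is hard.** Fix a polynomial-time learner. Run it with $\varepsilon=1/10$ on uniform examples labelled by $f=\mathcal R(\kappa,\cdot)$, for uniform $\kappa\in\{0,1\}^\ell$. Then evaluate its hypothesis on $\ell$ fresh uniform points. Say that it *passes* if at least $3/4$ of the predictions are correct. The whole experiment makes $\mathrm{poly}(\ell)$ oracle queries.

Consider a modified experiment with the same labels. Direct queries to $\mathcal R(\kappa,\cdot)$ are answered by an independent random function, and queries to levels with $n^2\ge\ell$ are answered by $0$. The levels with $n^2<\ell$ depend neither on $\mathcal R$ at length $\ell$ nor on the tickets of higher levels. So the two experiments agree until a query to $\mathcal R$ uses the key $\kappa$, or a query to a level with $n^2\ge\ell$ uses the correct ticket.

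In the modified experiment, the queries are independent of $\kappa$ and of those tickets. Such a query therefore occurs with probability at most
$$\mathrm{poly}(\ell)\cdot\Big(2^{-\ell}+\sup_{n\ge\sqrt\ell}2^{1-a(n)}\Big)=\ell^{-\omega(1)}.$$
In that experiment the labels at new points are also uniform and independent of the predictions, so the learner passes with probability $2^{-\Omega(\ell)}$. The true passing probability, averaged over $\mathcal O$, is thus negligible.

A learner that is correct relative to $\mathcal O$ passes with probability at least $1/2$ for all large $\ell$. By Markov's inequality, the oracles for which this happens have measure zero. A union over the countably many learners completes the proof. ∎

## A Omitted proofs

*Proof of Lemma 2.1.* The variable $Z=-\ln\Pr[Y\mid X]$ is nonnegative and has mean $H(Y\mid X)$. Since $Y$ takes two values, $\mathbb E[e^Z]\le2$. So $Z$ is subexponential with an absolute bound on its norm. Bernstein's inequality for a sum of $k$ independent copies gives the statement. ∎

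*Proof of Lemma 2.2.* Fix $x$. Let $\mu$ be the conditional law of $Y$ restricted to the points of probability at most $\lambda$, and let $|\mu|$ be its total mass. Distinct points collide under $G$ with probability $2^{-j}$, so
$$\mathbb E_G\big\|G\mu-|\mu|U_j\big\|_2^2\le\sum_y\mu(y)^2\le\lambda.$$
By Cauchy–Schwarz, the expected $\ell_1$ distance is at most $\sqrt{2^j\lambda}$. The discarded mass adds at most $1-|\mu|$ to the statistical distance, and its average over $x$ is at most $\eta$. ∎

*Proof of Lemma 2.3.* We have $T(\dots,(x,y),\dots)=T(\dots,(x,0),\dots)+y\psi(x)$. So, for fixed $i$, the mean over $\psi$ of $\mathbb E[(Y-q(X))\psi(X)]$ is the difference in acceptance probability between consecutive hybrids. These differences telescope, and their average over $i$ is at least $\delta/K$. The correlation never exceeds one, so it is at least $\delta/2K$ with probability at least $\delta/2K$. ∎
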